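# Planning with Clear Preferences in Almost Polynomial Time: The Proofs

Claude

*Autonomous unpublished manuscript*

## 1 Notations and Assumptions

This section fixes the planning model and states the results. The model is due to Likhachev and Stentz [1, 2]. An agent crosses a deterministic graph in which some transitions depend on unknown facts. Their planner, PPCP, replaces a search of belief space by a series of deterministic searches. They prove that it terminates, and that it is optimal whenever some optimal policy never consults an unknown twice. They give no bound on the number of searches. We determine how much work such problems require when the optimal policy is small enough to write down. For every fixed approximation ratio, time $n^{O(\log\log n)}$ suffices under the conditions below, and the Exponential Time Hypothesis rules out a smaller order of exponent.

There is a finite set of observable states, including $s_{\rm start}\ne s_{\rm goal}$. There are $m$ independent hidden variables. Each variable $h$ has finitely many values, at least two, and value $y$ has probability $P_h(y)>0$. A belief state $X$ consists of an observable state $S(X)$ and the values learned so far. We write $v^*(X)$ for the least expected cost of reaching the goal from $X$, and OPT for its value at the start. Logarithms written $\log$ are binary.

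**Each action involves at most one variable and reveals it exactly.** A deterministic action $a$ leads to $s_a$ at cost $c_a>0$. A stochastic action $a$ is controlled by one variable $h$. If $h=y$, it leads to $s_{a,y}$ at cost $c_{a,y}>0$, and the agent learns $y$. One variable may control many actions. We let $D\le\infty$ be the largest cost, over all states, of a cheapest path to the goal that uses only deterministic actions.

**Each variable has a designated preferred value $b$.** Observing another value is a *setback*. Preferences are *clear* if $c_{a,b}+v^*(X_b)\le c_{a,y}+v^*(X_y)$ for all $y$ whenever $a$ is taken at a belief state $X$ where its variable is unknown. Here $X_y$ is the belief state after outcome $y$.

**The benchmark is a single-use policy.** We view a policy $\rho$ as a finite tree of histories whose leaves are at the goal. Its expected cost is $\mathrm{cost}(\rho)$ and its number of branches is $N$. It is *single-use* if no branch contains two actions controlled by the same variable. The hypothesis of the optimality theorem for PPCP [1, Theorem 9] is that some optimal policy is single-use.

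**The fastest bound covers two kinds of variable.** Fix a constant $0<\alpha\le 1/2$. A variable is *balanced* if each value has probability at least $\alpha$. A variable is *feignable* if it has two values, $b$ and $x$, and every action $a$ that it controls, taken at a state $s$, satisfies one of the following:

- (F1) Some deterministic path from $s$ to $s_{a,x}$ costs at most $c_{a,x}$.
- (F2) Some deterministic path from $s_{a,b}$ to $s_{a,x}$ costs at most $c_{a,x}-c_{a,b}$.

In words, the agent can behave as if the setback had happened. An obstacle that leaves the agent in place satisfies (F1). Congestion that only raises a cost satisfies (F2). The setback of a feignable variable may be arbitrarily rare.

**Results.** Suppose some optimal policy is single-use and has $N$ branches, and every preferred value has probability at least $\alpha$. For $0<\varepsilon\le1$ put $M=4ND/(\varepsilon\,\mathrm{OPT})$. A *search* is one run of Dijkstra's algorithm on the observable states. The planners are randomized.

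1. If every variable is balanced or feignable, a policy of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found with $M^{O(\log(\log M/\varepsilon))}$ searches (Theorem 4). This number does not depend on the number of hidden variables or on the size of the graph.
2. For arbitrary variables with clear preferences, $M^{O(\log M)}$ searches suffice (Theorem 2).
3. On problems of size $n$ with at most $n$ branches in the optimal policy, approximation ratio $R$ takes time
$$n^{\Theta(\log(\log n/\log R))}\qquad\text{for } 1+1/n\le R\le n^{o(1)}.$$
The lower bound assumes the Exponential Time Hypothesis (Corollary 2 and Theorem 5).
4. On the same problems PPCP can need $2^{\Omega(n)}$ searches (Theorem 6). Without the single-use condition, or without the bound $\alpha$, approximation is NP-hard (Theorem 7).

We do not know whether the bound in item 1 holds for clear preferences whose setbacks are rare and cannot be feigned. The lower bound in item 3 uses variables that control many actions, as the model allows.

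**Earlier work.** Planning with hidden edge states is PSPACE-complete in general [4]. FAST-PPCP [3] gives up a bounded amount of quality in order to run fewer searches. We know of no subexponential worst-case bound for it or for PPCP. Limiting the number of faults or contingencies is a familiar device [5, 6]. Applied here, it suggests listing all sets of $O(\log M)$ setbacks, which takes $m^{O(\log M)}$ searches. The quasipolynomial POMDP planner of [7] needs observations that are informative about the whole hidden state, which ours are not.

The maximum in our *try* move comes from equation (1) of [1], and the search is an instance of Knuth's generalization of Dijkstra's algorithm [10]. Random colors come from color-coding [8], and our record of setbacks is a one-hash Bloom filter [9]. A bound of the same shape as item 1 was proved for learning decision trees by Blanc, Lange, Qiao and Tan [11]. They also cut a small tree at logarithmic depth, but then argue through influences. The grouping of Boolean variables in the lower bounds follows [13].

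The main new step is the treatment of color collisions. Color-coding discards a solution when colors collide. Here a collision only inflates the weight of branches that the benchmark policy already has. A very short record therefore gives a multiplicative guarantee.

## A Appendix: The Proofs

The pseudocode takes three inputs:

1. A set of *tracked* variables. Every outcome of a tracked variable is recorded. For an untracked variable the planner may forget the preferred outcome.
2. A palette of colors for each variable.
3. A finite family $\mathcal T$ of multisets of colors, closed under taking sub-multisets.

A *record* is a member of $\mathcal T$ or the overflow symbol $\bot$.

```
1  procedure Relax(s, T, μ)
2    if Q(μ) < w(s,T) then w(s,T) = Q(μ); best(s,T) = μ;

3  procedure ComputeLayer(T)
4    w(s,T) = ∞ for every state s; w(s_goal,T) = 0;
5    for every draw or hedge move μ at a pair (s,T): Relax(s, T, μ);
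6    OPEN = the set of all states;
7    while OPEN is not empty
8      remove s' with the smallest w(s',T) from OPEN;
9      for every step or try move μ at a pair (s,T) with target s'
10       Relax(s, T, μ);
```

Figure 1: ComputeLayer function

```
1  procedure Main()
2    give each variable h an independent uniform color κ(h) from its palette;
3    ComputeLayer(⊥);
4    for every T in 𝒯, in order of decreasing size: ComputeLayer(T);
5    return the table best and the number W = w(s_start, ∅);
```

Figure 2: Main function

It remains to define the moves. For $T\in\mathcal T$, let $T+h$ be $T$ with one more copy of $\kappa(h)$ if that multiset lies in $\mathcal T$, and $\bot$ otherwise. For an action $a$ controlled by $h$, put
$$F_y=c_{a,y}+w(s_{a,y},T+h),\qquad G=c_{a,b}+w(s_{a,b},T).$$
A *move* at $(s,T)$ executes an action $a$ available at $s$ and updates the record.

| Move | Allowed when | New record | Value $Q$ |
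|---|---|---|---|
| step | $a$ is deterministic | $T$ | $c_a+w(s_a,T)$ |
| try | $h$ is untracked, $\kappa(h)\notin T$ | $T$ if $h=b$, else $T+h$ | $P_h(b)G+\sum_{y\ne b}P_h(y)\max(G,F_y)$ |
| draw | $h$ is tracked, $\kappa(h)\notin T$ | $T+h$ | $\sum_yP_h(y)F_y$ |
| hedge | $a$ is stochastic | $T+h$ | $\max_yF_y$ |

With record $\bot$, only steps are allowed. The *target* of a step is $s_a$, and the target of a try is $s_{a,b}$. The returned policy starts at $(s_{\rm start},\emptyset)$ and follows $best$. Its only memory is the record.

### A.1 ComputeLayer Function

The statements in this section hold for all inputs and all colorings. They need neither clear preferences nor the single-use condition.

#### A.1.1 Low-level Correctness

**Lemma 1** *After ComputeLayer$(T)$, the value $w(s,T)$ of every $s\ne s_{\rm goal}$ is the minimum of $Q$ over the moves at $(s,T)$. If it is finite, $best(s,T)$ attains it.*

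**Proof:** The record $T+h$ is processed before $T$, so the numbers $F_y$ are already final. Draws and hedges therefore have their final values on line 5.

The value of a step or try depends on the current layer only through the value of its target, and is at least that value. So when $s'$ leaves *OPEN*, line 10 offers only values at least $w(s',T)$. Hence states leave *OPEN* in nondecreasing order of value, and no state changes after leaving. Every step and try is thus relaxed with the final value of its target. ■

**Lemma 2** *If a deterministic path of cost $c$ leads from $s$ to $s'$, then $w(s,T)\le c+w(s',T)$ for every record $T$. In particular, $w(s,T)\le D$.*

**Proof:** Steps are allowed with every record. Apply Lemma 1 along the path. ■

**Lemma 3** *Suppose that, during execution, the record is $T\ne\bot$ and $\kappa(h)\notin T$. Then either $h$ has never been observed, or $h$ is untracked and equals $b$.*

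**Proof:** Colors are never removed, and $\bot$ is never left. The only observation of $h$ that does not replace the record $T$ by $T+h$ is a try with outcome $b$. ■

#### A.1.2 Correctness

**Theorem 1** *If $W<\infty$, the returned policy reaches the goal and its true expected cost is at most $W$.*

**Proof:** Condition on any history ending at $(s,T)$ with $s\ne s_{\rm goal}$. We claim that the next cost plus the next $w$-value has expectation at most $Q(best(s,T))=w(s,T)$.

This is immediate for a step or a hedge. For a draw, Lemma 3 shows that $h$ is unobserved. By independence it has its prior distribution, so the expectation equals $Q$. For a try on an unobserved variable, the expectation is $P_h(b)G+\sum_{y\ne b}P_h(y)F_y\le Q$. For a try on an observed variable, Lemma 3 gives $h=b$, and the expectation is $G\le Q$.

Since $w\ge0$, the first $t$ actions have expected cost at most $W$ for every $t$. Action costs are bounded away from zero, so the goal is reached with probability one. ■

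Thus $W$ is always a certified upper bound. One may run Main repeatedly, with fresh colors or larger parameters, and keep the smallest $W$. In particular, the size of the benchmark policy need not be known in advance.

### A.2 Main Function

Fix a single-use policy $\rho$ with $N$ branches. It appears only in the analysis. Call an outcome in $\rho$ *recorded* if it is a setback or its variable is tracked. For a node $X$, let $T_X$ be the multiset of colors of the variables with recorded outcomes on the path to $X$.

The node $X$ is *inner* if $T_X\in\mathcal T$. It is a *cut node* if it is not inner but its parent is. For the families $\mathcal T$ used below, these notions do not depend on the coloring. No branch contains two cut nodes, so there are at most $N$ of them. A *clash* occurs at an inner node $X$ if its action is controlled by a variable $h$ with $\kappa(h)\in T_X$. We use the convention $0\cdot\infty=0$.

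#### A.2.1 Colorings without clashes

**Theorem 2** *Suppose preferences are clear and $\rho$ is optimal. For each integer $k\ge1$, Main can be run with at most $(9N)^k+1$ searches so that, with probability at least $1/2$, both of the following hold:*

- *If no branch of $\rho$ has more than $k$ setbacks, then $W=\mathrm{OPT}$.*
- *If $P_h(b)\ge\alpha$ for all $h$, then $W\le\mathrm{OPT}+ND(1-\alpha)^k$.*

*In the second case, $k=\lceil\alpha^{-1}\ln M\rceil$ gives ratio $1+\varepsilon$ with $M^{O(\log M)}$ searches, where $M=4ND/(\varepsilon\,\mathrm{OPT})$.*

**Proof:** Track no variable. Use one common palette of $2Nk$ colors, and let $\mathcal T$ consist of the multisets of size at most $k$. Then
$$|\mathcal T|=\binom{2Nk+k}{k}\le(e(2N+1))^k\le(9N)^k.$$
The policy has fewer than $N$ stochastic nodes. Since it is single-use, each inner one has a clash with probability at most $k/(2Nk)$. So with probability at least $1/2$ there is no clash. Fix such a coloring.

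For each cut node below $X$, multiply the probabilities of the setbacks on the path from $X$ to it. Let $E(X)$ be the sum of these products, with $E=1$ at a cut node. We show by induction from the leaves that
$$w(S(X),T_X)\le v^*(X)+D\,E(X),\tag{1}$$
where $T_X$ is read as $\bot$ at a cut node.

This is trivial at the goal, and follows from Lemma 2 at cut nodes and deterministic nodes. At an inner stochastic node the try move is allowed. Induction gives
$$G\le c_{a,b}+v^*(X_b)+D\,E(X_b).$$
For $y\neq b$, induction and clear preferences give
$$\max(G,F_y)\le c_{a,y}+v^*(X_y)+D\,E(X_b)+D\,E(X_y).$$
Average these bounds. The policy $\rho$ is optimal at each of its nodes, and $E(X)=E(X_b)+\sum_{y\ne b}P_h(y)E(X_y)$. This proves (1).

At the root, $E=0$ in the first case of the theorem and $E\le N(1-\alpha)^{k+1}$ in the second. Theorem 1 gives $W\ge\mathrm{OPT}$. The final claim uses $N\le M$, which holds because $D\ge\mathrm{OPT}$. ■

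#### A.2.2 Colorings with clashes

Now suppose that every untracked variable is feignable. The policy $\rho$ need not be optimal, and preferences need not be clear.

Fix integers $k,\lambda\ge1$ and a real number $0<\eta\le k$. Let $p_h$ be the least probability of a recorded outcome of $h$. Define
$$j(h)=\lfloor\log(1/p_h)\rfloor,\qquad C=\lceil k(k+1)/\eta\rceil.$$
For each $j\ge0$ create a separate palette of $C2^j$ colors, said to have *level* $j$. Variable $h$ uses the palette of level $j(h)$, so rarer outcomes get longer names. Let $\mathcal T$ consist of the multisets with at most $k$ members whose levels sum to at most $\lambda$.

**Lemma 4** $|\mathcal T|\le2^\lambda\big(45(k+\lambda)/\eta\big)^k$.

**Proof:** Put $\theta=\lambda/(k+\lambda)$ and $z=k(1-\theta)/(2C)$. Since $C\ge k$, we have $z\le1/2$. Give a color of level $j$ the weight $z(\theta/2)^j$, and give a multiset the product of the weights of its members. Using $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$, the total weight of all finite multisets is
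$$\prod_{j\ge0}\big(1-z(\theta/2)^j\big)^{-C2^j}\le\exp\Big(\frac{2zC}{1-\theta}\Big)=e^k.$$
Each member of $\mathcal T$ has weight at least $z^k(\theta/2)^\lambda$. Also $\theta^{-\lambda}\le e^k$ and $C\le3k^2/\eta$. Therefore
$$|\mathcal T|\le2^\lambda\Big(\frac{2e^2C(k+\lambda)}{k^2}\Big)^k\le2^\lambda\Big(\frac{6e^2(k+\lambda)}{\eta}\Big)^k.\qquad■$$

Delete everything below the cut nodes of $\rho$, and put weights on the remaining edges. A recorded outcome at a node with a clash gets weight $1$. Every other edge gets its true probability. The weights at a node may sum to more than one.

Let $U=D$ at cut nodes and $U=0$ at inner leaves. At any other node put
$$U(X)=\sum_{Y\text{ a child of }X}\mathrm{weight}(X,Y)\,\big(c(X,Y)+U(Y)\big),\tag{2}$$
where $c(X,Y)$ is the cost of the edge.

**Lemma 5** *For every coloring, every inner node $X$ and every sub-multiset $T\subseteq T_X$, we have $w(S(X),T)\le U(X)$.*

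**Proof:** We use induction from the leaves. Leaves and deterministic nodes are immediate. Let $s=S(X)$, and let the action $a$ at $X$ be controlled by $h$. Write $U_y=c_{a,y}+U(X_y)$. For each recorded outcome $y$,
$$F_y\le U_y\qquad\text{and}\qquad c_{a,y}+w(s_{a,y},T)\le U_y.\tag{3}$$
Indeed, if $X_y$ is inner, then $T+h$ and $T$ are both sub-multisets of $T_{X_y}$, and induction applies. If $X_y$ is a cut node, Lemma 2 applies.

Suppose $h$ is tracked. Without a clash, the draw is allowed and has value at most $\sum_yP_h(y)U_y=U(X)$. With a clash, the hedge has value at most $\max_yU_y\le\sum_yU_y=U(X)$.

Suppose $h$ is untracked, and hence feignable. We first show that
$$w(s,T)\le U_x.\tag{4}$$
Under (F1), this follows from Lemma 2 and the second part of (3). Under (F2), Lemma 2 with record $T+h$ gives $F_b\le F_x$. The hedge then has value $F_x\le U_x$.

If there is a clash, the outcome $x$ has weight $1$, so $U(X)\ge U_x$ and (4) finishes the proof. If there is no clash and $U_x\le U_b$, then again $U(X)\ge U_x$. In the remaining case there is no clash and $U_b<U_x$. The try is allowed, and $G\le U_b$ by induction, since $T_{X_b}=T_X$. Its value is at most $P_h(b)U_b+P_h(x)U_x=U(X)$. ■

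**Lemma 6** *For any path from the root of the truncated tree, the expected product of its weights is at most $e^\eta$ times its probability under $\rho$.*

**Proof:** Unrecorded edges keep their probabilities. Let the recorded edges have variables $h_1,\dots,h_t$ and probabilities $q_1,\dots,q_t$, in order. We have $t\le k+1$, and the variables are distinct because $\rho$ is single-use.

Reveal their colors in order. The $i$th recorded edge has a clash exactly when $\kappa(h_i)$ is among $\kappa(h_1),\dots,\kappa(h_{i-1})$. Given the earlier colors, this has probability at most
$$\frac{i-1}{C2^{j(h_i)}}\le\frac{2(i-1)p_{h_i}}{C}\le\frac{2(i-1)q_i}{C}.$$
So the conditional expectation of its weight is at most $q_i(1+2(i-1)/C)$. Finally,
$$\prod_{i=1}^{k+1}\Big(1+\frac{2(i-1)}C\Big)\le e^{k(k+1)/C}\le e^\eta.\qquad■$$

#### A.2.3 Main theorems

**Theorem 3** *Suppose every untracked variable is feignable. Let $\rho$ be any single-use policy, and let $\pi$ be the probability that it reaches a cut node. With the parameters of A.2.2, Main runs at most $1+2^\lambda(45(k+\lambda)/\eta)^k$ searches, and*
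$$\mathbb E[W]\le e^\eta\big(\mathrm{cost}(\rho)+\pi D\big).$$

**Proof:** Lemma 4 bounds the number of searches. By Lemma 5, $W$ is at most the value of $U$ at the root. Expand (2). Each edge contributes its cost times the product of the weights from the root through that edge. Each cut node contributes $D$ times the product of the weights leading to it. Apply Lemma 6 to every term. ■

**Corollary 1** *Suppose all variables are feignable and $\rho$ has at most $k$ setbacks on each branch. For $0<\varepsilon\le1$, either of the following numbers of searches gives $\mathbb E[W]\le(1+\varepsilon)\,\mathrm{cost}(\rho)$:*

- *$\big(O(k\log(2/q)/(q\varepsilon))\big)^k$, if all setbacks have probability at least $q$. This holds for every $N$, and even if $D=\infty$.*
- *$M\cdot\big(O((k+\log M)/\varepsilon)\big)^k$, for arbitrary probabilities, where $M=\max\{2,\,3ND/(\varepsilon\,\mathrm{cost}(\rho))\}$.*

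**Proof:** Track no variable and take $\eta=\varepsilon/3$. In the first case take $\lambda=k\lceil\log(1/q)\rceil$, so that there are no cut nodes. In the second take $\lambda=\lceil\log M\rceil$. The levels on the path to a cut node then sum to more than $\lambda$, so that node has probability at most $1/M$. Hence $\pi D\le(\varepsilon/3)\,\mathrm{cost}(\rho)$. In both cases the ratio is at most $e^{2\varepsilon/3}\le1+\varepsilon$. ■

**Theorem 4** *Suppose every variable is balanced, or is feignable with $P_h(b)\ge\alpha$. Let $\rho$ be any single-use policy with $N$ branches, let $R>1$, and let*
$$M\ge\max\Big\{2,\ R,\ \frac{4ND}{\mathrm{cost}(\rho)\ln R}\Big\}.$$
*Given $M$ and $R$, one can find with probability at least $1/2$ a policy of cost at most $R\cdot\mathrm{cost}(\rho)$, using*
$$M^{O(1+\log(\log M/\log R))}$$
*searches. The implied constant depends only on $\alpha$.*

**Proof:** Track exactly the variables that are not feignable. Put
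$$\beta=\frac{\log(1/\alpha)}{\log(1/(1-\alpha))}\ge1,\quad k=\Big\lceil\frac{\ln M}{\alpha}\Big\rceil,\quad\lambda=\lceil\beta\log M\rceil,\quad\eta=\frac{\ln R}{4}\le k.$$
Consider a recorded outcome of $h$ with probability $q$. Then $q\le1-\alpha$. Moreover $j(h)\le\beta\log(1/q)$. For an untracked variable this holds because $p_h=q$. For a tracked one it holds because $p_h\ge\alpha$.

The path to a cut node has more than $k$ recorded outcomes, or its levels sum to more than $\lambda$. Its probability is therefore at most $\max\{(1-\alpha)^k,2^{-\lambda/\beta}\}\le1/M$. So $\pi D\le ND/M\le\eta\,\mathrm{cost}(\rho)$, and Theorem 3 gives
$$\mathbb E[W]\le e^{2\eta}\,\mathrm{cost}(\rho)=\sqrt R\,\mathrm{cost}(\rho).$$
By Markov's inequality, a run has $W>R\cdot\mathrm{cost}(\rho)$ with probability at most $R^{-1/2}$. Keep the best of $\lceil2/\log R\rceil$ independent runs and apply Theorem 1.

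Each run uses $M^{O(1)}\big(O(\log M/\log R)\big)^{O(\log M)}$ searches. This has the stated form, and so does its product with the number of runs. ■

To state a matching lower bound we fix a concrete class. Let $\mathcal K_n$ consist of the problems with the following properties:

- There are at most $n$ states and $n$ actions, and costs are integers between $1$ and $n$.
- Each variable is *free* (preferred) or *blocked* with probability $1/2$. A blocked action leaves the agent in place.
- Every state has a deterministic path to the goal, and preferences are clear.
- Some optimal policy is single-use and has at most $n$ branches.

These problems satisfy all the hypotheses under which PPCP is proved optimal. An *$R$-approximate planner* returns, with probability at least $1/2$, a deterministic policy of cost at most $R\cdot\mathrm{OPT}$. The policy may be a program. The time bound of the planner also applies to the computation of each action.

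**Corollary 2** *For $1+1/n\le R\le n$, the class $\mathcal K_n$ has an $R$-approximate planner with running time $n^{O(1+\log(\log n/\log R))}$. For fixed $R>1$ this is $n^{O(\log\log n)}$.*

**Proof:** We have $N\le n$, $D\le n^2$, $\mathrm{OPT}\ge1$ and $\ln R\ge1/(2n)$. Apply Theorem 4 with $M=8n^4$. ■

### A.3 Lower Bounds

#### A.3.1 Two constructions

Both constructions make the agent commit to a truth assignment by choosing which variables to sense. A later random test punishes a false claim about that assignment, because a variable already found blocked offers no second chance.

All variables are fair coins. Each stochastic action costs $1$ and leaves the agent in place if blocked. Apart from these loops the graph is acyclic. There are two kinds of stochastic action:

- An *exit* leads to the goal if its variable is free. Exits may share variables.
- A *door* has a variable of its own and leads from a state $z$ to a state $z'$. The state $z$ has no exits, and all its doors lead to $z'$. Each deterministic action at $z$ is also available at $z'$, with the same cost and destination.

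**Lemma 7** *In such a problem preferences are clear, and every optimal policy is single-use.*

**Proof:** The preference inequality is trivial for an exit. For a door, the optimal cost $v$ from $z'$ does not depend on what is known about the doors at $z$, since $z$ cannot be reached again. A policy at $z$ learns about no other variable before leaving. It leaves either to $z'$ or by an action that is also available at $z'$. So it costs at least $v$, as required.

An optimal policy never executes an action known to be blocked, since this only wastes cost. A variable found free either ends the run or belongs to a door that is never reached again. ■

**Lemma 8** *Let $L\ge16$ be a power of two and $d\ge1$ an integer. In time $2^{O(dL^3)}$, a 3-CNF formula with $dL^3\log L$ variables can be turned into a problem in $\mathcal K_n$, with $n=2^{O(dL^3)}$, and a number $V$ such that:*

- *If the formula is satisfiable, then $\mathrm{OPT}\le V$.*
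- *Any policy of cost less than $(2^d/L^3)V$ reveals a satisfying assignment on the branch where every observation is "blocked".*

**Proof:** Put $r=4dL^2$. Split the Boolean variables into $L$ blocks of $(r/4)\log L$ variables each. Encode the assignments to a block as words in $[L]^r$ at pairwise Hamming distance more than $r/2$. A ball of radius $r/2$ contains at most $2^rL^{r/2}$ words. So the greedy Gilbert–Varshamov procedure finds at least $(\sqrt L/2)^r\ge L^{r/4}$ codewords, which is enough.

Number the triples of blocks $1,\dots,t$, where $t=\binom L3$. Every clause lies within some triple. A *claim* for a triple is an assignment to its three blocks that satisfies all clauses within it. Put
$$\ell=3r(L-1),\qquad K=2Lr+1+t(d+1)+2\ell,\qquad A=2^{Lr}K.$$
The problem has three parts. A *toll* is a deterministic action to the goal, and all other actions cost $1$.

*Writing.* There is one stage for each block $i$ and position $p\in[r]$. It has a state for each symbol $\sigma\in[L]$, with an exit controlled by $h_{i,p,\sigma}$. Deterministic actions lead from the start to every state of the first stage, and from each state of a stage to every state of the next. The last stage leads to $z_1$.

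*Selecting.* For $\tau\le t$, there are $d$ doors from $z_\tau$ to $z'_\tau$. Both states have a deterministic action to $z_{\tau+1}$. At $z_{t+1}$ there is a toll of cost $A2^{dt}$.

*Testing.* For each claim for triple $\tau$, a separate deterministic corridor of $\ell$ states leaves $z'_\tau$. Its states carry the exits $h_{i,p,\sigma}$ for all blocks $i$ of the triple, all positions $p$, and all $\sigma$ other than the $p$th symbol of the codeword claimed for $i$. It ends in a toll of cost $A2^{d(\tau-1)+\ell}$.

We first check membership in $\mathcal K_n$. Each triple has at most $L^{3r/4}$ corridors, so the size, the costs and the construction time are $2^{O(dL^3)}$. Lemma 7 applies. If going on to $z_{\tau+1}$ is optimal at $z'_\tau$, then trying a door at $z_\tau$ only wastes cost. So an optimal policy that passes a door enters a corridor, and it has at most $Lr+td(\ell+1)+1$ branches.

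Suppose the formula is satisfiable. Visit the states that spell the codewords of a satisfying assignment. Then try doors until one opens, and take the corridor of the true claim. Try every exit on the way. The probability of entering a corridor of triple $\tau$ is at most $2^{-Lr-d(\tau-1)}$, and all $\ell$ exits in that corridor are unobserved. Its toll thus contributes at most $K$ to the expected cost. The toll at $z_{t+1}$ contributes $K$, and the unit costs total at most $K$. Hence $\mathrm{OPT}\le(t+2)K\le V:=L^3K$.

Now take any policy. While all its observations are "blocked", its visits in the writing part spell words $u_1,\dots,u_L$. Decode each $u_i$ to a nearest codeword. Every other codeword differs from $u_i$ in more than $r/4\ge d$ positions. Suppose the decoded assignment violates a clause within triple $\tau$. Then every claim for $\tau$ differs from it on some block. So every corridor of $\tau$ contains at least $d$ of the $Lr$ variables at the visited writing states.

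Condition on the event that these $Lr$ variables, and all doors at $z_1,\dots,z_{\tau-1}$, are blocked. This event has probability $2^{-Lr-d(\tau-1)}$. The agent reaches $z_\tau$, and its eventual choice of corridor is independent of the other exit variables.

In a corridor of $\tau$ it pays the toll with probability at least $2^{-(\ell-d)}$. In a later corridor it pays with probability at least $2^{-\ell}$. At $z_{t+1}$ it pays for certain. In each case the conditional expected toll is at least $A2^{d\tau}$. The policy therefore costs at least
$$2^{-Lr-d(\tau-1)}A2^{d\tau}=2^dK=(2^d/L^3)V.\qquad■$$

The second construction handles ratios very close to one.

**Lemma 9** *Let $J,L\ge2$ be powers of two, and put $\Delta=\log(4LJ^3)$. In time polynomial in $2^JL$, a 3-CNF formula with $J\log L$ variables can either be refuted, or be turned into a problem in $\mathcal K_n$, with $n=O(2^JJ^4L^4)$, and a number $V$. The two conclusions of Lemma 8 hold, with $1+1/(35\Delta LJ^3)$ in place of $2^d/L^3$.*

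**Proof:** Use $J$ blocks of $\log L$ Boolean variables, and regard an assignment to a block as one symbol of $[L]$. The writing part has one stage per block, with exits $h_{i,\sigma}$. Define claims as before, now for all $J^3$ ordered triples. If some triple has no claim, the formula is refuted. Otherwise put $A=100\cdot2^JLJ^4$.

A *fork* is a state $z$ with one door to $z'$. An action of cost $1$ leads from $z'$ to the left child. Actions of cost $A$ lead from both $z$ and $z'$ to the right child.

After the writing part comes a complete binary tree of forks, with one leaf per triple. From that leaf, an action of cost $1$ for each claim leads to a separate complete tree of forks with $4L$ leaves. Each of these final leaves has one exit and a toll of cost $A$. For each block $i$ in the triple and each $\sigma$ other than its claimed symbol, one leaf has the exit $h_{i,\sigma}$. The other leaves have exits with new variables.

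A final leaf has optimal value $1+A/2$ if its variable is unobserved, and $A$ if it is known to be blocked. Suppose the children of a fork have values $V_1,V_2$ with $|V_1-V_2|\le A/2$. Then it is optimal to try the door and go left if it opens, and the fork has value
$$(A+3)/2+(V_1+V_2)/2.$$
By induction, the values at each depth lie in an interval of length $A/2$, so this formula applies to every fork. In particular, some optimal policy has at most $J+8LJ^3$ branches. With Lemma 7, this puts the problem in $\mathcal K_n$.

The optimal value after the writing part is therefore
$$V_0+\varphi\,(A/2-1),\qquad V_0=2+A/2+\Delta(A+3)/2\le\Delta A.$$
Here $\varphi$ is the average over triples of the minimum over claims of the fraction of final leaves known to be blocked.

Writing a satisfying assignment gives $\varphi=0$. Hence in the satisfiable case
$$\mathrm{OPT}\le V:=2J+1+2^{-J}V_0\le103\,\Delta LJ^4.$$
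A policy that writes a falsifying assignment and tries all $J$ exits has $\varphi\ge1/(4LJ^3)$. It costs at least $2^{-J}V_0+6J\ge V+3J$. A policy that skips one of those exits costs at least $2^{1-J}V_0\ge V+3J$. Finally, $3J/V\ge1/(35\Delta LJ^3)$. ■

#### A.3.2 Main theorems

We use the Exponential Time Hypothesis [12] in its randomized form: no bounded-error algorithm decides satisfiability of 3-CNF formulas with $\nu$ variables in time $2^{o(\nu)}$.

**Theorem 5** *Let $R=R(n)\ge1+1/n$ and $\Gamma(n)=\log n/\log R$. Suppose $\Gamma$ tends to infinity, is computable in time $n^{O(1)}$, and satisfies $\log\Gamma(2n)=O(\log\Gamma(n))$. Under the Exponential Time Hypothesis, no $R$-approximate planner for $\mathcal K_n$ runs in time $n^{o(\log\Gamma)}$.*

*In particular, time $n^{o(\log\log n)}$ achieves no constant ratio, nor even ratio $2^{(\log n)^{1-\delta}}$ for fixed $0<\delta<1$. Time $n^{o(\log n)}$ does not achieve ratio $1+1/n$.*

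**Proof:** Let $n$ be large. We show that one of the two lemmas encodes $\Omega(\log n\log\Gamma)$ Boolean variables in a problem of $\mathcal K_n$, with a gap larger than $R$.

Suppose $\Gamma\le\log^6n$. Let $L$ be the largest power of two not exceeding $\min(\Gamma,\log n)^{1/4}$. Let $\gamma$ be a constant such that the size in Lemma 8 is at most $2^{\gamma dL^3}$, and put $d=\lfloor\log n/(\gamma L^3)\rfloor$. Then
$$d\ge\frac1{2\gamma}\max\{(\log n)^{1/4},\ \Gamma^{1/4}\log R\}>3\log L+\log R.$$
So $2^d/L^3>R$. The number of Boolean variables is $dL^3\log L=\Omega(\log n\log\Gamma)$.

Suppose $\Gamma>\log^6n$. Use Lemma 9, with $J$ and $L$ the largest powers of two not exceeding $\frac12\log n$ and $\Gamma^{1/10}$ respectively. Since $\Gamma\le n\log n$, the size is at most $n$. Also
$$R-1\le\frac{\log n}{\Gamma}<\frac1{35\,\Gamma^{1/10}\log^4n}\le\frac1{35\Delta LJ^3}.$$
The number of Boolean variables is $J\log L=\Omega(\log n\log\Gamma)$.

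Thus, for a constant $c>0$, any formula with at most $c\log n\log\Gamma$ variables can be encoded after padding. Given a formula with $\nu$ variables, take the least sufficiently large power of two $n$ with $c\log n\log\Gamma\ge\nu$. The growth condition gives $\log n\log\Gamma=O(\nu)$.

Run the planner. Simulate its policy through the writing part, answering "blocked" each time, and check the decoded assignment. This branch has probability at least $1/n$, so a policy of cost at most $R\cdot\mathrm{OPT}$ completes it in $n^{O(1)}$ actions. Stop the simulation at that bound.

If the formula is satisfiable, this finds a satisfying assignment with probability at least $1/2$. It never accepts an unsatisfiable formula. The total time would be $n^{O(1)+o(\log\Gamma)}=2^{o(\nu)}$. ■

Next we consider PPCP itself, as given in Figures 1 and 2 of [1], with its searches forgetting the preferred values of all variables. Any permitted initial values and any order of pivots may be used.

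**Theorem 6** *For every $m\ge2$ there is a problem in $\mathcal K_{4m}$ whose optimal policy is a single action, and on which PPCP needs at least $2^{(3m-9)/8}$ searches to select that action. Every other policy costs more than $\frac54\mathrm{OPT}$.*

**Proof:** From the start, a deterministic action of cost $4m$ leads to the goal, and one of cost $1$ leads to $z_1$. Let $z_{m+1}$ be the goal. From $z_i$ to $z_{i+1}$ there are two actions. One is deterministic and costs $8$. The other costs $1$ and is blocked according to its own fair coin $h_i$.

Preferences are clear because every route from $z_i$ passes through $z_{i+1}$. Each stage costs at least $5$ in expectation. So $\mathrm{OPT}=4m$, and every other policy costs at least $5m+1$.

We use the following facts from [1, equations (1), (3), (4) and Corollary 3]. PPCP stores values $w(X)$, initially no larger than the cost of reaching the goal when all unknown variables are free. Consider an iteration whose pivot has the set $Z$ of indices of known blocked variables. It overwrites $w$ only on the way from the pivot to the goal, at belief states with the same set $Z$. The new values are numbers $g^*$ satisfying $g^*(z_i)\le8+g^*(z_{i+1})$ and, for $i\notin Z$,
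$$g^*(z_i)\le1+\tfrac12\max\big(w(Y_b),g^*(z_{i+1})\big)+\tfrac12\max\big(w(Y_x),g^*(z_{i+1})\big).\tag{5}$$
Here $Y_b$ is at $z_{i+1}$ with blocked set $Z$, and $Y_x$ is at $z_i$ with blocked set $Z\cup\{i\}$.

Let $I$ be the first iteration that selects the optimal action. Let $\mathcal Z$ be the family of blocked sets of the first $I$ pivots. For $Z\subseteq[i-1]$, let $u_i(Z)$ count the members of $\mathcal Z$ whose intersection with $[i-1]$ is $Z$. Then
$$u_i(Z)=u_{i+1}(Z)+u_{i+1}(Z\cup\{i\}).$$
Put $f(0)=0$ and $f(u)=8\log(2u)$ for $u\ge1$. For integers $u\ge1$ and $u'\ge0$,
$$\tfrac12f(u)+\tfrac12\max\big(f(u),8+f(u')\big)\le f(u+u').\tag{6}$$
This follows from $f(u)\ge8$ if $u'=0$, and from $2uu'\le(u+u')^2$ otherwise. For $Z\subseteq[i-1]$ define
$$\Phi(i,Z)=m+1-i+f(u_i(Z)),\qquad\Phi(i,Z\cup\{i\})=8+\Phi(i+1,Z\cup\{i\}).$$

We claim that throughout the first $I$ iterations, $w(X)\le\Phi(i,Z)$ for every $X$ at $z_i$ with blocked set $Z\subseteq[i]$. This holds initially. In an iteration with blocked set $Z\in\mathcal Z$, we prove $g^*(z_i)\le\Phi(i,Z)$ by downward induction on $i$. If $i\in Z$, use the deterministic action. If $Z\subseteq[i-1]$, then $u_{i+1}(Z)\ge1$, and (5) and (6) give the bound. This proves the claim.

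In iteration $I$ we therefore have $4m\le1+g^*(z_1)\le1+m+8\log(2I)$, which gives the stated bound on $I$. ■

Finally, neither the single-use condition nor the lower bound on $P_h(b)$ can be removed from Theorem 4, unless NP has randomized algorithms with running time $n^{O(\log\log n)}$.

**Theorem 7** *Consider problems with clear preferences and feignable variables, in which the costs, $D$ and the number of branches of an optimal policy are polynomially bounded integers.*

- *If the optimal policy need not be single-use, achieving any constant ratio is NP-hard, even when $P_h(b)\ge1/2$ for all $h$.*
- *If the optimal policy is single-use but $P_h(b)$ may be small, achieving ratio $1.3$ is NP-hard.*

**Proof:** For the first claim, take a set cover instance with $u$ elements. Give each set a variable that is blocked with probability $u^{-2}$. There is one stage per element. In it, the agent moves to a state representing a set that contains the element. From there, an action controlled by that set's variable leads to the next stage, or leaves the agent in place if blocked. The last stage leads to the goal. These actions cost $1$, and every non-goal state also has a toll of cost $u^4$.

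A setback forces the toll, so preferences are clear and an optimal policy has at most $u+1$ branches. A policy that pays the toll even when all variables are free costs at least $u^4$. Any other policy chooses a cover, of some size $\sigma\le u$, on that branch. Apart from wasted actions, it costs
$$u^4\big(1-(1-u^{-2})^\sigma\big)+O(u)=(1+o(1))\,u^2\sigma.$$
A constant ratio would thus approximate set cover within a constant factor, which is NP-hard [14].

For the second claim we use Feige's theorem [15]. Given a set system on $u$ elements and an integer $K\le u$, it is NP-hard to distinguish the case where some $K$ sets cover all elements from the case where any $K$ sets cover at most $0.7u$. Give each element a variable that is free with probability $1/u$. In each of $K$ stages, the agent chooses a set and walks a corridor carrying the exits of its elements. These actions cost $1$. After the last stage comes a toll of cost $u^3$.

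The proof of Lemma 7 applies unchanged, and an optimal policy has at most $u+1$ branches. A full cover gives cost at most $u^3/e+O(u^2)$. A policy whose all-blocked branch covers at most $0.7u$ elements costs at least $(1-o(1))e^{-0.7}u^3$. Since $e^{0.3}>1.3$, following that branch of a $1.3$-approximate policy distinguishes the two cases. ■
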